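# Iteration Complexity of Interior Point Methods for Convex Quadratic Programs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the dimension $n$ in the iteration bound of interior point methods can be replaced by the treewidth $k$ of the Newton system. We prove that solving a linear program with a known central point to accuracy $n^{-3}$ is hard for the class SC, even when $k\le 2^{(\log n)^\delta}$ for any fixed $\delta>0$. Consider methods whose iterations take polylogarithmic parallel time and polynomial work. None of them has an iteration bound $k^{O(1)}n^{o(1)}\log\frac n\varepsilon$, whatever its kernel or barrier, unless all of SC can be decided with polynomial work in subpolynomial parallel time. A bound $k^{O(1)}n^{\alpha}\log\frac n\varepsilon$ with $\alpha<\frac14$ would give a polynomial parallel speed-up of every computation with time $T$ and total space $(\log T)^{2-\delta}$. In the other direction, given a balanced tree decomposition and real arithmetic, the barrier parameter of a convex quadratic program can be halved by one Newton step, computed in parallel time $O(k\log^2 n)$ with work $n^{O(k)}$.

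**Key Words:** Convex quadratic programming, Interior point methods, Treewidth, Iteration bound, Parallel complexity.

**Contents.** 1 Introduction. 2 Preliminaries. 3 Fingerprints and their properties. 4 Analysis of the simulation. 5 Iteration bound. 6 New search direction. 7 Conclusion.

## 1. Introduction

Convex quadratic programs (CQP) from optimal control and planning are often large but loosely coupled. A standard measure of the coupling is the treewidth $k$ of the Newton system. Small treewidth makes each iteration of an interior point method (IPM) cheap. This paper asks whether it can also make the iterations few.

Peng et al. [17] and Bai et al. [2] used kernel functions to lower the iteration bound of large-update methods. Boudjellal, Roumili and Benterki [6] obtained $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations for CQP from a kernel with a polynomial barrier term. Their Example 5 consists of $m$ independent copies of one two-variable problem, so its treewidth is one. Yet the count in their Table 5 rises from 8047 to 36149 as $m$ goes from 10 to 75. Could a better kernel, barrier or step remove such growth in general, leaving a bound polynomial in $k$ and $\log\frac n\varepsilon$?

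In 2014, Lee and Sidford [15] replaced $n$ by the rank of the constraint matrix in linear optimization (LO), up to logarithmic factors. The order $\sqrt n$ has also been beaten for problems with M-matrices [21,16].

In 2021, Dong, Lee and Ye [10] solved LO problems of small treewidth in nearly linear time, and Gu et al. [13] later treated CQP. These methods still take about $\sqrt n$ consecutive steps.

The lower bounds in [20,8,1] concern particular classes of steps or central paths. The P-completeness of LO [9] does not settle the question either. In a gate-by-gate encoding, an error can double at every layer. The number of digits required may then be as large as the depth of the circuit, which is compatible with few iterations per digit.

We give a conditional negative answer that does not depend on how the method works. Call a program *centered* if $x=z=e$ is primal-dual feasible, as assumed in [6]. The class SC consists of the languages decided simultaneously in polynomial time and polylogarithmic work space [12].

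**Theorem 1.1.** *Suppose that a parallel algorithm with polynomial work solves the following task. Its input is a centered LO problem with $n$ variables and integer data of absolute value at most $n$, together with a tree decomposition of width $k$. Its output is a feasible point whose objective value is within $n^{-3}$ of the optimum.*

*(a) If its parallel time is $k^{O(1)}n^{o(1)}$, then every language in SC is decided, on inputs of length $N$, with polynomial work in parallel time $N^{o(1)}$.*

*(b) Suppose its parallel time is $k^{O(1)}n^{\alpha+o(1)}$. Fix an integer $\nu\ge2$, a number $0<\delta<1$ and a Turing machine. If a run halts within $T$ steps and uses space $O((\log T)^{\nu-\delta})$, input included, then its final configuration can be found with work $T^{O(1)}$ in parallel time $T^{(\nu+2)\alpha+o(1)}$.*

*(c) If it works in the bit model in parallel time $(\log n)^{O(1)}$ for all $k$, then every language in P is decided in polylogarithmic space.*

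We know of no simulation as in (a) or (c), or as in (b) with $(\nu+2)\alpha<1$. The standard way to parallelize a computation of space $S$ is to square its transition table repeatedly, which takes work $2^{\Omega(S)}$. For large $\nu$, part (b) covers repeated modular squaring with a modulus of polylogarithmic length, the computation underlying time-lock puzzles [18]. For $\nu=2$ it gives the conditional lower bound $n^{1/4-o(1)}$ at treewidth $n^{o(1)}$.

For fixed treewidth, the answer is positive.

**Theorem 1.2.** *Let a centered CQP of treewidth $k\ge1$ be given with a balanced tree decomposition. In real arithmetic, a duality gap at most $\varepsilon<n$ is reached after $\lceil\log\frac{2n}\varepsilon\rceil$ full Newton steps with suitable right-hand sides. Each step, including the choice of its right-hand side, takes parallel time $O(k\log^2n)$ and work $n^{O(k)}$.*

The comparison of configurations through low-degree fingerprints is borrowed from the refereed games of Feige and Kilian [11], and part (c) is close in spirit to their theorem. Our variables are local distributions, as in Sherali and Adams [19]. The new element is a nested construction that achieves polynomial size, polynomial accuracy and small treewidth together. Theorem 1.2 applies discretization along a tree decomposition, familiar from work such as [3], in the scaled space of the current iterate.

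Section 2 fixes the setting. Sections 3 and 4 construct and analyze linear systems that simulate a computation. Section 5 proves Theorem 1.1, Section 6 proves Theorem 1.2, and Section 7 concludes.

Products and quotients of vectors are componentwise, $e$ is the all-one vector, $\|\cdot\|$ is the Euclidean norm, and logarithms have base two. The symbol $\mathbb E$ denotes a uniform average, and $\#\Sigma$ is the cardinality of $\Sigma$.

## 2. Preliminaries

### 2.1. Central path for CQP

Let $Q$ be symmetric positive semidefinite and let $A\in\mathbb R^{m\times n}$ have full row rank. Consider

$$\min\{c^tx+\tfrac12x^tQx:\ Ax=b,\ x\ge0\}.\tag{P}$$

LO is the case $Q=0$. A triple $(x,y,z)$ is feasible if

$$Ax=b,\qquad A^ty+z-Qx=c,\qquad x,z\ge0.$$

Its duality gap $x^tz$ bounds the error in the objective. If a feasible triple with $x,z>0$ exists, then for every $\mu>0$ exactly one feasible triple satisfies $xz=\mu e$. It is called the $\mu$-center.

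### 2.2. Search directions and treewidth

At a strictly feasible triple, put

$$v=\sqrt{xz/\mu},\qquad d=\sqrt{x/z},\qquad \bar A=A\operatorname{diag}(d)/\sqrt\mu,\qquad \bar Q=\operatorname{diag}(d)\,Q\operatorname{diag}(d).$$

Each $w\in\mathbb R^n$ determines a direction through

$$\bar Ad_x=0,\qquad \bar A^t\Delta y+d_z-\bar Qd_x=0,\qquad d_x+d_z=w.\tag{2.1}$$

The full step leads to

$$x^+=\sqrt\mu\,d\,(v+d_x),\qquad y^+=y+\Delta y,\qquad z^+=\sqrt\mu\,d^{-1}(v+d_z).\tag{2.2}$$

A method with kernel $\psi$ takes $w$ to be a positive multiple of $-\psi'(v)$.

Let $G$ be the graph of the off-diagonal nonzeros of the nonsingular matrix

$$\mathcal K=\begin{pmatrix}I+\bar Q&\bar A^t\\ \bar A&0\end{pmatrix}.$$

It does not depend on the iterate. For LO, it joins each equation to the variables occurring in it.

A *tree decomposition* of $G$ is a tree of vertex sets, called bags. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least possible width. A graph of treewidth $k$ on $O(n)$ vertices has a rooted binary decomposition of height $O(\log n)$ and width at most $3k+2$ [4]. We call such a decomposition *balanced*.

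### 2.3. Parallel algorithms and iteration bounds

A parallel algorithm is a uniform family of circuits of bounded fan-in. Its work is the circuit size, and its parallel time is the depth. In the *bit model* the gates are Boolean. In *real arithmetic* they may also perform field operations, square roots, comparisons and selections. Our reductions are Boolean, so the conclusions of Theorem 1.1(a),(b) hold in the same model as the hypothesis.

Inverses and ranks of matrices can be computed with polynomial work in arithmetic depth $O(\log^2n)$ [7,14]. For integer matrices they can be computed in polylogarithmic Boolean depth. Comparing the ranks of initial segments selects a basis from a list of vectors within the same bounds.

Call an IPM *parallelizable* if each iteration takes polynomial work and polylogarithmic parallel time. This includes Newton steps for any kernel, barrier or weights, provided that the system and the step size can be formed within those bounds. Setting $\varepsilon=n^{-3}$ turns an iteration bound $f(n,k)(\log\frac n\varepsilon)^{O(1)}$ into parallel time $f(n,k)(\log n)^{O(1)}$. Theorem 1.1 therefore applies to the iteration bounds of all such methods.

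## 3. Fingerprints and their properties

A *table* on a finite set $\Sigma$ is a vector of variables $U\in\mathbb R^\Sigma$. Its *mass* is $|U|=\sum_\sigma U(\sigma)$, and we write $U(\ne\sigma)=|U|-U(\sigma)$. The unit vector at $\sigma$ is $[\sigma]$.

A *system* is a finite set of homogeneous linear equations in the entries of tables. For $\eta\ge0$, an *$\eta$-solution* satisfies the equations exactly and has all entries at least $-\eta$.

A *coupling* of tables $U_1,\dots,U_t$ on $\Sigma_1,\dots,\Sigma_t$ is a table $W$ on $\Sigma=\prod_l\Sigma_l$ whose marginals are the $U_l$. For a map $g$ defined on $\Sigma$, put

$$(gW)(\sigma')=\sum_{s:\,g(s)=\sigma'}W(s).$$

For the rest of Sections 3–5, fix integers $t,\nu,\ell\ge2$, put $S=t^\nu$, and choose a prime $q$ with

$$12S^3\ell\le q\le24S^3\ell.\tag{3.1}$$

Let $\mathbb F$ be the field with $q$ elements, and set

$$\kappa=2Sq^t,\qquad \gamma=1-\Big(1-\frac{t-1}q\Big)^{\nu}\le\frac Sq\le\frac12.\tag{3.2}$$

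For $\zeta\in\mathbb F$, define $g_\zeta(s)=\sum_{l=1}^ts_l\zeta^{l-1}$.

**Lemma 3.1.** *Let $W\ge-\eta$ be a coupling of $U_1,\dots,U_r$, and let $\sigma\in\Sigma$.*

*(i) If $g(s)=g(\sigma)$ whenever $s$ agrees with $\sigma$ on $J\subseteq\{1,\dots,r\}$, then*

$$(gW)(\ne g(\sigma))\le\sum_{l\in J}U_l(\ne\sigma_l)+r\,\#\Sigma\,\eta.$$

*(ii) If $r=t$ and all $\Sigma_l\subseteq\mathbb F$, then for every $l$,*

$$\mathbb E_\zeta\,(g_\zeta W)(\ne g_\zeta(\sigma))\ge\Big(1-\frac{t-1}q\Big)U_l(\ne\sigma_l)-\#\Sigma\,\eta.$$

**Proof.** In $\sum_{l\in J}U_l(\ne\sigma_l)-(gW)(\ne g(\sigma))$, the coefficient of $W(s)$ is

$$\#\{l\in J:s_l\ne\sigma_l\}-\mathbf 1_{g(s)\ne g(\sigma)}\in[0,r].$$

This gives (i). In (ii), the corresponding coefficient is

$$\Pr_\zeta\big(g_\zeta(s)\ne g_\zeta(\sigma)\big)-\Big(1-\frac{t-1}q\Big)\mathbf 1_{s_l\ne\sigma_l}.$$

It lies in $[0,1]$, because a nonzero polynomial of degree below $t$ has at most $t-1$ roots. □

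Take the complete $t$-ary tree of height $\nu$ with leaves $1,\dots,S$. For a word $a\in\{0,1\}^S$, a node $u$ of height $i$ and $\xi\in\mathbb F^i$, we define $h_{u,\xi}(a)\in\mathbb F$. At leaf $j$ it is $a_j$. If $u$ has children $u_1,\dots,u_t$, then

$$h_{u,(\xi,\zeta)}(a)=g_\zeta\big(h_{u_1,\xi}(a),\dots,h_{u_t,\xi}(a)\big).$$

The values at the root are the *fingerprints* $h_\xi(a)$, for $\xi\in\mathbb F^\nu$.

A *word table* is a family $U=(U_1,\dots,U_S)$ of tables on $\{0,1\}$. A *fingerprint table* is a family $H=(H_\xi)_{\xi\in\mathbb F^\nu}$ of tables on $\mathbb F$. We write $[a]$ and $[h(a)]$ for the corresponding families of unit vectors. The errors relative to $a$ are the linear forms

$$E(U,a)=\sum_{j=1}^SU_j(\ne a_j),\qquad F(H,a)=\mathbb E_\xi\,H_\xi(\ne h_\xi(a)).$$

The system $\mathcal H(U,H)$ has a table $Z_{u,\xi}$ for every node $u$ of height $i$ and every $\xi\in\mathbb F^i$. The leaf tables are the $U_j$, and the root tables are the $H_\xi$. For every inner node $u$ of height $i$ and every $\xi\in\mathbb F^{i-1}$, the system contains a coupling $W_{u,\xi}$ of $Z_{u_1,\xi},\dots,Z_{u_t,\xi}$ and the equations

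$$Z_{u,(\xi,\zeta)}=g_\zeta W_{u,\xi}\qquad(\zeta\in\mathbb F).$$

Note that one coupling serves all values of $\zeta$.

**Lemma 3.2.** *In a solution of $\mathcal H(U,H)$, all tables have the same mass. For every $a$ there is a 0/1 solution with $U=[a]$ and $H=[h(a)]$. Every $\eta$-solution satisfies, for all $a$ and $j$,*

$$(1-\gamma)\,U_j(\ne a_j)-\kappa\eta\ \le\ F(H,a)\ \le\ E(U,a)+\kappa\eta.\tag{3.3}$$

**Proof.** Marginals and images preserve mass. The 0/1 solution consists of the unit vectors at the values computed from $a$.

Put $\epsilon_u=\mathbb E_\xi Z_{u,\xi}(\ne h_{u,\xi}(a))$. Averaging Lemma 3.1 over $\xi$ gives, for each child $u_l$ of $u$,

$$\Big(1-\frac{t-1}q\Big)\epsilon_{u_l}-q^t\eta\ \le\ \epsilon_u\ \le\ \sum_{l'=1}^t\epsilon_{u_{l'}}+tq^t\eta.$$

Apply the left inequality along the $\nu\le S$ edges from leaf $j$ to the root. Apply the right inequality at all inner nodes, of which there are at most $2S/t$. These give the two sides of (3.3). □

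## 4. Analysis of the simulation

Let $f:\{0,1\}^S\to\{0,1\}^S$. A *simulator for $f$ with constant $M$* is a system with two distinguished word tables $U,V$, called its *ports*, that has the following properties.

- **(S1)** In every solution, the $2S$ port tables have the same mass.
- **(S2)** For every $a$, there is a 0/1 solution with $U=[a]$ and $V=[f(a)]$.
- **(S3)** For every $\eta\ge0$, every $\eta$-solution and every $a$,
$$E(V,f(a))\le6S\,E(U,a)+M\eta.$$

We always enforce (S1) by including it among the equations.

Say that $\varphi:\{0,1\}^S\to\{0,1\}^S$ has *size* $\Gamma$ if its output bits are given by binary decision trees with $\Gamma$ nodes in total. No path of a tree may query the same bit twice.

**Lemma 4.1.** *A map $\varphi$ of size $\Gamma$ has a simulator with constant $30\kappa$ and with $O(\Gamma)$ variables and equations. It has a tree decomposition of width $O(S)$ whose root bag contains the ports.*

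**Proof.** Give each tree node a table on $\{0,1\}$, using $V_i$ at the root of the $i$-th tree. At a leaf with label $\beta$, set the entry at $1-\beta$ to zero. At a node that queries bit $j$, couple $U_j$ with the tables of the two children. Require the table of the node to be the image of this coupling under $(\beta,s_0,s_1)\mapsto s_\beta$. Evaluating all subtrees at $a$ gives (S2).

Now follow the path that $a$ selects in tree $i$. At each node, apply Lemma 3.1(i), with $J$ consisting of the queried bit and the selected child. Each of the at most $S$ nodes contributes $24\eta$. Including the unqueried bits in the sum costs at most $S\eta$. Hence

$$V_i(\ne\varphi(a)_i)\le E(U,a)+25S\eta.$$

Sum over $i$ and use $E(U,a)\ge-S\eta$. This gives (S3) with constant $30S^2\le30\kappa$.

For the decomposition, use one bag for each tree node. It holds the variables and equations of that node, the tables of its children, and all port variables. Join the $S$ trees at a root bag holding the ports and the equations (S1). □

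Placing simulators directly in series could multiply the error by $6S$ at each step. The next construction reduces this factor to $1+1/\ell$. It sends each word to the copies of the simulator indexed by its fingerprints, so that wrong words rarely share a copy with the correct one.

### 4.1. Growth of the error during one step

Given a simulator for $f$ with constant $M$, define a system $\mathcal T(H,H')$ between two fingerprint tables. It has three parts.

1. For every $(\xi,\sigma)\in\mathbb F^\nu\times\mathbb F$, take a copy of the simulator with ports $U^{\xi,\sigma},V^{\xi,\sigma}$. Require $|U_1^{\xi,\sigma}|=H_\xi(\sigma)$.

2. For every $(\xi,\sigma)$, include $\mathcal H(V^{\xi,\sigma},G^{\xi,\sigma})$ with a new fingerprint table $G^{\xi,\sigma}$. For every $\xi$, require $\sum_\sigma G^{\xi,\sigma}=H'$.

3. For every $j$ and every $\beta\in\{0,1\}$, include $\mathcal H(Y^{j,\beta},K^{j,\beta})$ with new tables. Require
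$$Y^{j,\beta}_j(1-\beta)=0,\qquad K^{j,\beta}_\xi(\sigma)=U^{\xi,\sigma}_j(\beta)\quad\text{for all }\xi,\sigma.$$

Put $\lambda=6S^2\gamma/(1-\gamma)$. By (3.1) and (3.2), $\lambda\le12S^3/q\le1/\ell$.

**Lemma 4.2.** *For every $a$, the system $\mathcal T(H,H')$ has a 0/1 solution with $H=[h(a)]$ and $H'=[h(f(a))]$. Every $\eta$-solution satisfies, for every $a$,*

$$F(H',f(a))\le(1+\lambda)F(H,a)+(M+20S^2\kappa)\eta.\tag{4.1}$$

**Proof.** Write $a'=f(a)$ and $\sigma_\xi=h_\xi(a)$. For the 0/1 solution, give each copy $(\xi,\sigma_\xi)$ its solution from (S2), and give its system in part 2 the solution for $a'$. In part 3, use the solution for $a$ when $\beta=a_j$. Set all other copies and systems to zero.

Now take an $\eta$-solution. We first bound the error entering the copies $(\xi,\sigma_\xi)$. Fix $j$, and let $Y=Y^{j,1-a_j}$ and $K=K^{j,1-a_j}$. Put

$$\theta_j=\mathbb E_\xi\,U_j^{\xi,\sigma_\xi}(\ne a_j)=\mathbb E_\xi\,K_\xi(\sigma_\xi).$$

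Since $Y_j(a_j)=0$, the common mass of the tables in $\mathcal H(Y,K)$ is

$$Y_j(\ne a_j)=\theta_j+F(K,a).$$

The left inequality of (3.3) therefore gives

$$(1-\gamma)\theta_j\le\gamma F(K,a)+\kappa\eta.$$

By part 1 and (S1), we have $H_\xi(\sigma)-K_\xi(\sigma)=U_j^{\xi,\sigma}(a_j)\ge-\eta$. Thus $F(K,a)\le F(H,a)+q\eta$. Using $\gamma q\le S$ and $2(S+\kappa)\le3\kappa$, and summing over $j$, we obtain

$$\mathbb E_\xi\,E(U^{\xi,\sigma_\xi},a)=\sum_j\theta_j\le\frac{S\gamma}{1-\gamma}F(H,a)+3S\kappa\eta.\tag{4.2}$$

Next we bound the error leaving the copies. For every $\xi$, part 2 gives

$$F(H',a')=\sum_\sigma F(G^{\xi,\sigma},a').$$

The tables of $G^{\xi,\sigma}$ have mass $H_\xi(\sigma)$, so $F(G^{\xi,\sigma},a')\le H_\xi(\sigma)+\eta$. We use this bound when $\sigma\ne\sigma_\xi$. For the remaining term, (3.3) and (S3) give

$$F(G^{\xi,\sigma_\xi},a')\le6S\,E(U^{\xi,\sigma_\xi},a)+(M+\kappa)\eta.$$

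Adding these bounds, averaging over $\xi$ and applying (4.2), we get

$$F(H',a')\le(1+\lambda)F(H,a)+(M+\kappa+q+18S^2\kappa)\eta.$$

Since $q\le\kappa$, this implies (4.1). □

### 4.2. Upper bound of the error after a chain of steps

**Lemma 4.3.** *Join the systems*

$$\mathcal H(U,H^0),\quad\mathcal T(H^0,H^1),\ \dots,\ \mathcal T(H^{\ell-1},H^\ell),\quad\mathcal H(V,H^\ell),$$

*and add the equations (S1). The result is a simulator for the $\ell$-th iterate $f^\ell$, with constant $qM/2+11q\kappa$.*

**Proof.** Property (S2) follows from Lemmas 3.2 and 4.2. For (S3), put $a'=f^\ell(a)$ and $M'=M+20S^2\kappa$. Since $(1+\lambda)^\ell\le3$, the right inequality of (3.3) and $\ell$ applications of (4.1) give

$$F(H^\ell,a')\le(1+\lambda)^\ell E(U,a)+(3\kappa+3\ell M')\eta.$$

Apply the left inequality of (3.3) to $\mathcal H(V,H^\ell)$ and sum over the bits:

$$E(V,a')\le\frac{S(1+\lambda)^\ell}{1-\gamma}E(U,a)+2S(4\kappa+3\ell M')\eta.$$

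The coefficient of $E(U,a)$ is at most $6S$. Raising it to $6S$ costs at most $6S^2\eta$, because $E(U,a)\ge-S\eta$. By (3.1), the resulting constant is

$$6S\ell M+120S^3\ell\kappa+8S\kappa+6S^2\le qM/2+11q\kappa.\qquad\square$$

The factor $6S$ in (S3) is unchanged, so the construction can be repeated with the same field.

## 5. Iteration bound

**Theorem 5.1.** *Let $\varphi$ have size $\Gamma$, let $a\in\{0,1\}^S$, and let $D\ge1$. There is a centered LO problem of full row rank, with integer data of absolute value at most $n$, that has the following properties.*

*(i) Its number $n$ of variables satisfies*

$$(\ell q^{\nu+1})^D\le n\le\Gamma q^{O(t+\nu)}(\ell q^{\nu+1})^D.$$

*(ii) It has a tree decomposition of width $q^{O(t+\nu)}$.*

*(iii) At every feasible point with objective value within $n^{-3}$ of the optimum, rounding $S$ designated coordinates gives $\varphi^{\ell^D}(a)$.*

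*The problem and the decomposition can be constructed in the bit model with work $n^{O(1)}$ in parallel time $(\log n)^{O(1)}$.*

**Proof.** Start from Lemma 4.1 and apply Lemma 4.3 $D$ times. Since

$$\tfrac q2\cdot30\kappa q^i+11q\kappa\le30\kappa q^{i+1},$$

we obtain a simulator for $\varphi^{\ell^D}$ with constant $M=30\kappa q^D$. Add the equations $U=[a]$. Write the result as $Bu=b'$ with $u\in\mathbb R^{n-2}$. All entries of $B$ and $b'$ lie in $\{0,\pm1\}$. The LO problem is

$$\min\{x_0:\ Bx+(b'-Be)x_0=b',\quad e^tx+x_*=n-1,\quad x,x_0,x_*\ge0\}.\tag{5.1}$$

The all-one vector is feasible. Taking the multiplier $-1$ for the last equation and zero for the others makes every dual slack equal to one. So (5.1) is centered. Delete dependent equations, keeping the last one. This changes neither the feasible set nor the central point.

*Size.* Each application of Lemma 4.3 uses $\ell q^{\nu+1}$ copies of the previous simulator. Their ports, together with all new variables and equations, number $q^{O(t+\nu)}$. Induction gives (i). Also $n\ge q^t$, because $\nu\ge2$ and a coupling at height two has $q^t$ entries.

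*Width.* At each application of Lemma 4.3, put those $q^{O(t+\nu)}$ variables and equations into a new root bag. Attach the decompositions of the copies below it. This is valid because a copy meets the rest of the system only in its ports. Put the equations $U=[a]$ into the final root bag. Then add $x_0$, $x_*$ and the last equation of (5.1) to every bag. This proves (ii).

*Accuracy.* The 0/1 solution from (S2) extends to a feasible point with $x_0=0$, so the optimum is zero. Consider a feasible point with $x_0\le n^{-3}$. Then

$$u=\frac{x-x_0e}{1-x_0}$$

satisfies $Bu=b'$ and $u\ge-\eta e$, where $\eta=2n^{-3}$. Since $2S\le q$ and $q^{D+1}\le n$, we have $M\le30q^tq^{D+1}\le30n^2$.

Put $a'=\varphi^{\ell^D}(a)$. In the solution $u$ we have $E(U,a)=0$, so (S3) gives $E(V,a')\le M\eta$. Each $V_j$ has mass one and entries at least $-\eta$. Therefore

$$|V_j(1)-a'_j|\le(M+S)\eta\le62/n.$$

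The corresponding coordinate of $x$ differs from $V_j(1)$ by at most $2n^{-3}$. As $n\ge q^2>10^6$, it rounds to $a'_j$. This proves (iii).

*Construction.* Variables, equations and bags can be indexed by their positions in the recursion, using $O(\log n)$ bits. A coefficient of $B$, or membership in a bag, is computed from two indices by arithmetic modulo $q$ and a look-up in the decision trees. All of these are computed in parallel. Dependent equations are removed as in Section 2.3. □

To apply the theorem to a fixed Turing machine, encode a configuration by its control state, its head positions in binary and its work tapes. Pad the encoding to $S=t^\nu$ bits. Let $\varphi$ perform one step and leave halting configurations unchanged. A read-only input of length $N$, if present, is built into $\varphi$.

An output bit of $\varphi$ is determined by reading the state, the head positions, the scanned cells and the bit itself. Hence $\Gamma\le(SN)^{O(1)}$, where $N=1$ if there is no read-only input.

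**Corollary 5.2.** *For every $\delta>0$, solving centered LO problems of treewidth at most $2^{(\log n)^\delta}$ to accuracy $n^{-3}$ is SC-hard, under reductions with polynomial work and polylogarithmic parallel time.*

**Proof.** For large $N$, let the machine run for at most $N^C$ steps, with configurations of at most $(\log N)^C$ bits, where $C\ge1$. Fix $\nu\ge2$ with $C/\nu<\delta$, and take

$$t=\lceil(\log N)^{C/\nu}\rceil,\qquad\ell=S,\qquad D=\lceil C\log N/\log S\rceil.$$

Then $q\le24S^4$, and $t\log q=o(\log N)$ provided that $\delta\le1$, which we may assume. Theorem 5.1 gives

$$N\le n\le N^{O(1)},\qquad \log k=O(t\log S)=o\big((\log N)^\delta\big).$$

Since $\ell^D\ge N^C$, the rounded coordinates contain the final state of the machine. □

**Proof of Theorem 1.1.** For (a), use the instances of Corollary 5.2 with $\delta=\frac12$. They have $n=N^{O(1)}$ and $k=N^{o(1)}$.

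For (b), we can take $t=O((\log T)^{1-\delta/\nu})$. Choose

$$\ell=\lceil2^{(\log\log T)^2}\rceil,\qquad D=\lceil\log T/\log\ell\rceil.$$

Then $q=\ell^{1+o(1)}$, $T\le\ell^D\le T^{1+o(1)}$ and $\Gamma q^{O(t+\nu)}=T^{o(1)}$. Theorem 5.1 gives

$$n=T^{\nu+2+o(1)},\qquad k=T^{o(1)}.$$

Constructing the problem, solving it and rounding take parallel time $T^{(\nu+2)\alpha+o(1)}$.

For (c), let the machine run for at most $T=N^{O(1)}$ steps. Take $t=2$, $\nu=O(\log N)$, $\ell=T$ and $D=1$. Then $\log n=O(\log^2N)$. The language is therefore decided by uniform Boolean circuits of depth $(\log N)^{O(1)}$ and size $2^{O(\log^2N)}$. Depth-first evaluation of these circuits uses polylogarithmic space [5]. □

**Table 1: Sizes and widths in the three reductions**

| Computation | Variables $n$ | Width $k$ |
|---|---|---|
| SC, input length $N$ | $N^{O(1)}$ | at most $2^{(\log n)^\delta}$ |
| Time $T$, total space $(\log T)^{\nu-\delta}$ | $T^{\nu+2+o(1)}$ | $n^{o(1)}$ |
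| P, input length $N$ | $N^{O(\log N)}$ | unrestricted |

## 6. New search direction

We return to general CQP. Suppose that the current strictly feasible triple satisfies

$$\|xz/\mu-e\|\le\tfrac12.\tag{6.1}$$

We will choose $w$ in (2.1) so that the full step satisfies (6.1) with $\mu/2$ in place of $\mu$.

### 6.1. Properties of the Newton operator

Let $R$ be the upper left $n\times n$ block of $\mathcal K^{-1}$. It is symmetric, and the solution of (2.1) has $d_x=Rw$. Moreover,

$$w^tRw=d_x^t(I+\bar Q)d_x\ge\|Rw\|^2,$$

so all eigenvalues of $R$ lie in $[0,1]$.

**Lemma 6.1.** *A balanced decomposition yields a binary tree of subsets of $\{1,\dots,n\}$, of height $L=O(\log n)$, with the following properties. The root is the whole set, the leaves are the singletons, and every inner node is the disjoint union of its children. For every node $J$ and every iterate, $\operatorname{rank}R_{J,J^c}\le3k+3$.*

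**Proof.** Assign each vertex of $G$ to the highest bag containing it. At each bag, first join the sets built at its children. Then join the result with the set of vertices assigned to the bag, which is itself built from singletons by a balanced tree.

Every set $X$ obtained in this way either has at most $3k+3$ elements or has all its outside neighbors in one bag. Hence $\operatorname{rank}\mathcal K_{X,X^c}\le3k+3$.

The kernel of $\mathcal K_{X,X^c}$ consists of the vectors $u$ for which both $u$ and $\mathcal Ku$ are supported on $X^c$. The map $\mathcal K$ takes it bijectively onto the kernel of $(\mathcal K^{-1})_{X,X^c}$. The two blocks therefore have the same rank. Finally, intersect all sets with $\{1,\dots,n\}$ and remove empty and repeated nodes. □

Let $w^*$ be the right-hand side whose full step reaches the $\mu/2$-center. Put $\tilde x=v+Rw^*$ and $\tilde z=v+w^*-Rw^*$, so that $\tilde x\tilde z=e/2$. From $(\tilde x-v)^t(\tilde z-v)\ge0$ and (6.1), we get

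$$v^t(\tilde x+\tilde z)\le n/2+\|v\|^2\le2n.$$

Since $\frac12\le v_i^2\le\frac32$ and $w^*=\tilde x+\tilde z-2v$, it follows that $\|w^*\|\le6n$.

Define

$$r_i(s,s')=2v_i+s-\sqrt{(2s'-s)^2+2}.$$

For $w,g\in\mathbb R^J$, put

$$\rho_J(w,g)=\max_{i\in J}\big|r_i\big(w_i,(R_{JJ}w+g)_i\big)\big|.$$

This function is 2-Lipschitz in $g$. With $g_J^*=R_{J,J^c}w^*_{J^c}$, the identity $\tilde x\tilde z=e/2$ gives $\rho_J(w_J^*,g_J^*)=0$.

### 6.2. Complexity of the algorithm

Let $\mathcal U_J$ be the column space of $R_{J,J^c}$, and let $\Pi_J$ be the orthogonal projection onto it. Put $\omega=3^{-L}/(80n^2)$, so that $1/\omega=n^{O(1)}$. Cover the ball of radius $6n^2$ in $\mathcal U_J$ by $n^{O(k)}$ disjoint cubes of diameter at most $\omega$. At the root, $\mathcal U_J=\{0\}$ and there is a single cube.

**One large update**

1. For every leaf $J$, let $\mathcal L_J$ list the multiples of $\omega$ in $[-6n,6n]$.
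2. Process the inner nodes $J=J_1\cup J_2$ by increasing height. For every pair of cubes $C,C'$, consider the vectors $w\in\mathcal L_{J_1}\times\mathcal L_{J_2}$ with $\Pi_Jw\in C$. If there are any, put into $\mathcal L_J$ one that minimizes $\rho_J(w,g)$, where $g$ is the center of $C'$.
3. Take the full step (2.2) for the vector $w$ in the root list, and halve $\mu$.

**Lemma 6.2.** *Put $\omega_j=(4\cdot3^j-2)\omega$. If $J$ has height at most $j$, then some $w\in\mathcal L_J$ satisfies*

$$\|\Pi_J(w-w_J^*)\|\le\omega_j,\qquad\rho_J(w,g_J^*)\le\omega_j.$$

**Proof.** At a leaf $\{i\}$, round $w_i^*$ to the grid. Since $|2R_{ii}-1|\le1$, the residual changes by at most $2\omega=\omega_0$.

For the induction step, let $w^1,w^2$ be such vectors for the children, and put $w=(w^1,w^2)$. Since $\mathcal U_J\subseteq\mathcal U_{J_1}\oplus\mathcal U_{J_2}$, we have $\|\Pi_J(w-w_J^*)\|\le2\omega_j$. Next,

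$$(R_{JJ}w+g_J^*)_{J_1}=R_{J_1J_1}w^1+g^*_{J_1}+R_{J_1J_2}(w^2-w^*_{J_2}).$$

The symmetry of $R$ gives $R_{J_1J_2}=R_{J_1J_2}\Pi_{J_2}$, so the last term has norm at most $\omega_j$. The same holds with the children exchanged. Hence $\rho_J(w,g_J^*)\le3\omega_j$.

Let $C$ contain $\Pi_Jw$, let $C'$ contain $g_J^*$, and let $w'$ be the vector kept for this pair. Then

$$\|\Pi_J(w'-w_J^*)\|\le2\omega_j+\omega,\qquad\rho_J(w',g_J^*)\le3\omega_j+4\omega=\omega_{j+1}.\qquad\square$$

**Proof of Theorem 1.2.** By Lemma 6.2, the vector $w$ in step 3 has residuals $r_i=r_i(w_i,(Rw)_i)$ with $|r_i|\le1/(20n^2)$. Put $\hat x=v+Rw$ and $\hat z=v+w-Rw$. The definition of $r_i$ gives

$$\hat x_i+\hat z_i\ge\sqrt2+r_i>0,\qquad4\hat x_i\hat z_i-2=r_i\big(2(2v_i+w_i)-r_i\big).$$

Since $|w_i|\le6n$, we obtain $|2\hat x_i\hat z_i-1|\le10n|r_i|\le1/(2n)$. Thus $\hat x,\hat z>0$. As $x^+z^+=\mu\hat x\hat z$, the new triple satisfies (6.1) for $\mu/2$.

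The start $x=z=e$ satisfies (6.1) with $\mu=1$. After $j$ updates the gap is at most $\frac32n2^{-j}$, which gives the stated number of steps.

The matrix $R$ and orthonormal bases of all the spaces $\mathcal U_J$ take parallel time $O(\log^2n)$, by Section 2.3. For orthonormalization, project each basis vector away from its predecessors, all in parallel. Each level of step 2 evaluates and compares $n^{O(k)}$ candidates in parallel time $O(k\log n)$. There are $O(\log n)$ levels. □

## 7. Conclusion

With real arithmetic and fixed treewidth, a large update can be carried out by one parallelizable Newton step. At treewidth $2^{(\log n)^\delta}$, logarithmically many large updates already suffice to decide any language in SC. No kernel, barrier or search direction can therefore give a parallelizable method an iteration bound polynomial in $k$ and $\log\frac n\varepsilon$, unless all small-space computations can be parallelized as in Theorem 1.1(a).

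The reductions are unconditional, but the resulting iteration lower bounds rest on complexity assumptions. Three questions remain open here:

- Can the exponent $\frac14$ be raised to $\frac12$?
- What happens at polylogarithmic treewidth?
- Can the work in Theorem 1.2 be made nearly linear for fixed $k$?

## References

1. Allamigeon, X., Gaubert, S., Vandame, N., *No self-concordant barrier interior point method is strongly polynomial*, Proc. STOC (2022).
2. Bai, Y.Q., El Ghami, M., Roos, C., *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. 15, 101–128 (2004).
3. Bienstock, D., Muñoz, G., *LP formulations for polynomial optimization problems*, SIAM J. Optim. 28 (2018).
4. Bodlaender, H.L., Hagerup, T., *Parallel algorithms with optimal speedup for bounded treewidth*, SIAM J. Comput. 27 (1998).
5. Borodin, A., *On relating time and space to size and depth*, SIAM J. Comput. 6 (1977).
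6. Boudjellal, N., Roumili, H., Benterki, D., *Complexity analysis of interior point methods for convex quadratic programming based on a parameterized kernel function*, Bol. Soc. Paran. Mat. 40, 1–16 (2022).
7. Csanky, L., *Fast parallel matrix inversion algorithms*, SIAM J. Comput. 5 (1976).
8. Deza, A., Nematollahi, E., Terlaky, T., *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. 113 (2008).
9. Dobkin, D., Lipton, R.J., Reiss, S., *Linear programming is log-space hard for P*, Inform. Process. Lett. 8 (1979).
10. Dong, S., Lee, Y.T., Ye, G., *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, Proc. STOC (2021).
11. Feige, U., Kilian, J., *Making games short*, Proc. STOC (1997).
12. Greenlaw, R., Hoover, H.J., Ruzzo, W.L., *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press (1995).
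13. Gu, Y., Song, Z., Zhang, L., *Faster algorithms for structured linear and kernel support vector machines*, arXiv:2307.07735.
14. Ibarra, O.H., Moran, S., Rosier, L.E., *A note on the parallel complexity of computing the rank of order n matrices*, Inform. Process. Lett. 11 (1980).
15. Lee, Y.T., Sidford, A., *Path finding methods for linear programming*, Proc. FOCS (2014).
16. Liu, C.-H., Sidford, A., Tu, T.-W., *Near-optimal parallel M-matrix scaling*, arXiv:2610.22302 (2026).
17. Peng, J., Roos, C., Terlaky, T., *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press (2002).
18. Rivest, R.L., Shamir, A., Wagner, D.A., *Time-lock puzzles and timed-release crypto*, MIT technical report (1996).
19. Sherali, H.D., Adams, W.P., *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. 3 (1990).
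20. Todd, M.J., Ye, Y., *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. 62 (1996).
21. Vladu, A., *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, arXiv:2504.20619 (2025).
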